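# The Sheaf Neural Tangent Kernel Can Follow Any Dynamical System in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel of a sheaf convolutional network is shaped by two processes: diffusion along the graph and activation at the nodes. Repeated diffusion projects onto the global sections of the sheaf, which suggests that the normalized kernel settles as depth grows. We show that for ReLU networks it need not, even for the constant sheaf on a complete graph. Given a vector field on a ball in $\mathbb R^n$, one can choose orthonormal bases in the stalks of the constant sheaf of rank $2n+2$ so that, for well-conditioned inputs, the kernel follows this field to any prescribed accuracy, with depth as time. Rank six allows perpetual oscillation and rank eight allows chaos. The result holds on every sufficiently good expander. On large complete graphs, uniformly random bases produce each prescribed behavior with probability bounded below independently of the number of nodes.

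## 1 Introduction

Sheaf convolutional networks (Hansen & Gebhart, 2020) attach a vector space to each node of a graph, and alternate a diffusion of these vectors with learned linear maps and a coordinatewise nonlinearity. They include graph convolutional networks (GCNs; Kipf & Welling, 2017) as a special case. Much of their appeal lies in their behavior at large depth. Iterated diffusion projects a signal onto the global sections, and a well-chosen sheaf has sections that separate classes which a GCN would smooth together (Bodnar et al., 2022). Recent criteria for oversmoothing accordingly examine the structure of the space of sections (Dong et al., 2026; Dönmez et al., 2026).

These criteria concern the diffusion alone. Gebhart (2022) brought in the nonlinearity by studying the neural tangent kernel (Jacot et al., 2018) of a sheaf convolutional network, which he divided into a diffusion part and an activation part. From the first part he argued that a deep kernel approximates the inner product of the harmonic projections of the inputs. He also cautioned that the second part matters for ReLU. His division raises a question: *once diffusion has brought the signal to the global sections, what can the activations do with it there?* In particular, does the normalized kernel have a limit at all?

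Earlier work points towards convergence. In fully connected networks, correlations approach a globally attracting fixed point for every normalized nonlinear activation (Joudaki & Hofmann, 2024). For a symmetric, primitive, nonnegative graph operator, all correlations of the bias-free ReLU covariance tend to one (Niu et al., 2023), and graph tangent kernels degenerate similarly (Huang et al., 2022; Sabanayagam et al., 2023). Networks that avoid collapse have also been analyzed through fixed points of the covariance recursion (Yang et al., 2019; Epping et al., 2024). In the "chaotic phase" of this literature, nearby inputs separate, but the normalized kernel still settles (Jacot et al., 2019). We know of no earlier example in which a fixed symmetric diffusion and ReLU give a kernel with no limit.

We show that the activations can do essentially anything. Our main result, Theorem 3.4, makes the covariance follow a prescribed vector field and makes the tangent kernel display a prescribed function of its state. All the sheaves in the theorem are isometrically isomorphic to the constant sheaf. They share its spectrum, cohomology and holonomy, and differ only in the bases in which ReLU is applied.

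The statement is modeled on realization theorems for differential equations, such as those of Smale (1976) and Tao (2017). The proof borrows three ideas. The even part of ReLU can be made to cancel, as in the looks-linear initialization of Balduzzi et al. (2017). Nearly linear layers turn depth into continuous time, as in Li et al. (2022). Finally, rapid oscillations can prescribe the square of a gradient, as in the embedding construction of Nash (1954).

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $\ell^1$ or trace norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The operations $|f|$, $\operatorname{sgn} f$ and $\odot$ act entrywise, with $\operatorname{sgn}0=0$. For a nonzero matrix $M\succeq0$, we put $\widehat M=M/\operatorname{tr}M$ and let $\mathbb E_M$ denote expectation over $x\sim\mathcal N(0,M)$. The set of symmetric $k\times k$ matrices with trace one and $M\succeq\mu I$ is $\mathcal M_\mu$. Integrals over the unit sphere $\mathbb S\subset\mathbb R^k$ use the uniform probability measure. Throughout, $k=2p$ with $p\ge2$.

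## 2 Sheaf Neural Networks

We first describe the sheaves we use, and then the networks built on them.

### 2.1 Cellular Sheaves and Gauges

Let $G=(V,E)$ be a connected graph with $N$ nodes. A cellular sheaf $\mathcal F$ assigns a Euclidean space, called a stalk, to every node and edge, and a linear restriction map $\mathcal F_{v\trianglelefteq e}$ to every incidence. Its Laplacian $L_{\mathcal F}$ has quadratic form
$$\sum_{e=uv}\|\mathcal F_{u\trianglelefteq e}x_u-\mathcal F_{v\trianglelefteq e}x_v\|^2,$$
and its kernel is the space of global sections. The normalized Laplacian $\tilde L_{\mathcal F}$ is obtained by multiplying $L_{\mathcal F}$ on both sides by the inverse square root of its block diagonal. We write $L_G$ and $\tilde L_G$ for the usual graph Laplacians.

**Definition 2.1.** A *gauge* is a family $O=(O_v)\in \mathrm O(k)^V$. Its sheaf has all stalks equal to $\mathbb R^k$ and restriction maps $\mathcal F_{v\trianglelefteq e}=O_v$. The *measure* of a set of gauges is its probability when the $O_v$ are independent and Haar distributed.

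This is the constant sheaf, with the stalk at $v$ written in the basis formed by the columns of $O_v$.

### 2.2 Diffusion and Sheaf Convolutional Networks

Let $Q$ be a symmetric $N\times N$ matrix with $Q\sqrt\pi=\sqrt\pi$ for a positive probability vector $\pi$. The diffusion operator $D$ has blocks
$$D[u,v]=Q_{uv}\,O_u^\top O_v .$$
Taking $Q=(I-\tilde L_G)^t$, with $\pi$ proportional to degree, gives $D=(I-\tilde L_{\mathcal F})^t$. Taking $Q=(I-\alpha L_G)^t$, with $\pi$ uniform, gives $D=(I-\alpha L_{\mathcal F})^t$.

The harmonic space is the range of the isometry $U:\mathbb R^k\to\mathbb R^{Nk}$ given by $(Ux)_v=\sqrt{\pi_v}\,O_v^\top x$. We have $DU=U$, and $P=UU^\top$ is the harmonic projection. We measure the quality of mixing by
$$\lambda=\|Q-\sqrt\pi\sqrt\pi^{\top}\|_{\rm op}=\|D-P\|_{\rm op},\qquad \delta=\lambda+\sum_v\pi_v^2. \tag{1}$$
Neither number depends on the gauge.

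Our results require $\delta$ to be small. The matrix $Q=I-\tilde L_G$ has zero diagonal, so $\pi_v\le\lambda$ and $\delta\le2\lambda$. Hence every sufficiently good expander qualifies, and the complete graph has $N\delta\le3$. On any connected graph, $Q=(I-\alpha L_G)^t$ has $N\delta\le2$ for small $\alpha>0$ and large $t$.

Given an input $X\in\mathbb R^{Nk\times d_0}$, the network computes
$$X_1=DXW_1,\qquad X_{l+1}=\sqrt{c_\sigma/d_l}\;D\,\sigma(X_l)\,W_{l+1}.$$
Here $\sigma$ is ReLU, $d_l$ is the width of layer $l$, and the weights are independent standard normal variables. This is the architecture of Gebhart (2022), with its stalkwise matrix fixed at the identity.

## 3 Neural Tangent Kernels

At infinite width, the covariance $\Sigma_l$ and the tangent kernel $\Theta_l$ of a channel of $X_l$ satisfy $\Sigma_1=\Theta_1=DXX^\top D$ and
$$\Sigma_{l+1}=c_\sigma DH_lD,\qquad \Theta_{l+1}=\Sigma_{l+1}+c_\sigma D(\Theta_l\odot\dot H_l)D, \tag{2}$$
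where $H_l=\mathbb E[\sigma(f)\sigma(f)^\top]$, $\dot H_l=\mathbb E[\dot\sigma(f)\dot\sigma(f)^\top]$ and $f\sim\mathcal N(0,\Sigma_l)$ (Du et al., 2019; Sabanayagam et al., 2023, Theorem 1). We take (2) as the definition of the kernels, with $\dot\sigma(0)=1/2$. The closed formula of Gebhart (2022) differs from it and is treated in Section 4.4.

Changing $c_\sigma$ only rescales the kernels, so we set $c_\sigma=4$. We have $2\sigma(f)=f+|f|$ and $2\dot\sigma(f)=1+\operatorname{sgn}f$, and the cross terms vanish under $f\mapsto-f$. The harmonic parts $M_l=U^\top\Sigma_lU$ and $T_l=U^\top\Theta_lU$ therefore obey
$$M_{l+1}=M_l+\mathbb E\big[U^\top|f||f|^\top U\big],\qquad T_{l+1}=M_{l+1}+T_l+\mathbb E\big[U^\top S\Theta_lSU\big], \tag{3}$$
where $S=\operatorname{diag}(\operatorname{sgn}f)$. The two expectations are the contribution of the activations, and we will control them through the gauge.

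**Definition 3.1.** An input is *$\kappa$-regular* if $PX\ne0$ and
$$U^\top XX^\top U\succeq\kappa\big(\|PX\|^2+\lambda\|X\|^2\big)I .$$

Thus its harmonic part is well conditioned and not negligible. For example, the featureless input $X=I$ is $\frac1{3k}$-regular on a complete graph with $Q=I-\tilde L_G$.

### 3.1 From Gauges to Potentials

A *potential* is an odd function $\psi:\mathbb R^k\to\mathbb R$ that is smooth away from the origin and satisfies $\psi(tx)=t^2\psi(x)$ for $t>0$. It defines a matrix and a linear map on symmetric matrices:
$$\mathcal A_\psi(M)=\mathbb E_M[\nabla\psi\,\nabla\psi^\top],\qquad \mathcal B_\psi(M)\,T=\mathbb E_M[\nabla^2\psi\;T\;\nabla^2\psi].$$
For random bases, the contributions of the nodes to $U^\top|f|$ nearly cancel. A slight bias in the bases can make the remainder the gradient of any potential.

**Proposition 3.2.** *For every potential $\psi$ and all $\kappa,\eta>0$ there are $A,C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $s=A\delta$. There is a set of gauges of measure at least $\frac14e^{-CN\delta}$ on which, for every $\kappa$-regular input and every $l$ with $\widehat M_l\in\mathcal M_{\kappa/4}$,*
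$$\|M_{l+1}-M_l-s\mathcal A_\psi(M_l)\|\le\eta s\operatorname{tr}M_l, \tag{4}$$
*and, if $l\ge2$,*
$$\|T_{l+1}-M_{l+1}-T_l-s\mathcal B_\psi(M_l)T_l\|\le\eta s\operatorname{tr}T_l. \tag{5}$$

Since $\mathcal A_\psi$ and $\mathcal B_\psi$ come from one scalar function, they appear tightly linked. Oscillations at two different frequencies let us choose them separately.

Identify $\mathbb R^k$ with $\mathbb C^p$, with coordinates $r_je^{\mathrm i\theta_j}$. Let $J_j$ multiply the $j$th coordinate by $\mathrm i$ and set the others to zero, so that $\nabla\theta_j=J_jx/r_j^2$. Put $\nu_0=(1,2,\dots,2)\in\mathbb Z^p$ and $\nu_j=e_j$ for $1\le j\le p$. Let $\zeta_j=\nabla\langle\nu_j,\theta\rangle$ and $n_j=\zeta_j/\|\zeta_j\|$. A *profile* is a bounded smooth function of $(r_1,\dots,r_p)\in(0,\infty)^p$ that is invariant under common rescaling.

**Proposition 3.3.** *Given positive profiles $a_1,\dots,a_p$ and $b_0,\dots,b_p$, define*
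$$\mathcal A^*(M)=\sum_{j=1}^p\mathbb E_M[a_j\,J_jxx^\top J_j^\top],\qquad \mathcal B^*(M)T=\sum_{j=0}^p\mathbb E_M[b_j\,(n_j^\top Tn_j)\,n_jn_j^\top]. \tag{6}$$
*For all $\mu,\eta>0$ there are a potential $\psi$ and a number $R\ge1/\eta$ such that $\|\mathcal A_\psi-\mathcal A^*\|\le\eta$ and $\|R^{-1}\mathcal B_\psi-\mathcal B^*\|_{\rm op}\le\eta$ on $\mathcal M_\mu$.*

Both propositions are proved in the appendix.

### 3.2 Arbitrary Dynamics of the Sheaf Neural Tangent Kernel

Let $\mathcal S\subset\mathbb R^p$ be the probability simplex. For $m\in\mathbb R^p$, put
$$\iota(m)=\bigoplus_{j=1}^p\frac{m_j}2I_2,\qquad K(m)=U\iota(m)U^\top .$$
Then $\|K(m)-K(m')\|_1=\|m-m'\|_1$, and the kernels $K(e_1),\dots,K(e_p)$ are supported on mutually orthogonal harmonic planes. Let $\mathsf m(M)\in\mathbb R^p$ list the traces of the diagonal $2\times2$ blocks of $M$. The *state* of layer $l$ is $m(l)=\mathsf m(\widehat M_l)\in\mathcal S$. It records how the signal's variance is divided among these planes.

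Call a continuous field $F:\mathcal S\to\mathbb R^p$ *inward* if $\sum_jF_j=0$ and $F_j(m)>0$ whenever $m_j=0$. Any continuous vector field on a closed ball in $\mathbb R^{p-1}$ can be placed in the interior of $\mathcal S$ by an affine map and extended to an inward field.

**Theorem 3.4.** *Let $F$ be an inward field, let $\tau:\mathcal S\to\mathcal S$ be continuous, and let $\kappa,\varepsilon>0$. There are $c,C,\delta_0>0$, depending only on these data and satisfying $c\delta_0\le\varepsilon$, with the following property. Suppose that $\delta\le\delta_0$, and put $h=c\delta$. Then there are an integer $l_0\le\varepsilon/h$ and a set of gauges of measure at least $\frac14e^{-CN\delta}$ such that, for each of these gauges and every $\kappa$-regular input:*

1. *$\|m(l)-m(1)\|_1\le\varepsilon$ for $l\le l_0$;*
2. *$\|m(l+1)-m(l)-hF(m(l))\|_1\le\varepsilon h$ for all $l\ge l_0$;*
3. *$\|\widehat\Sigma_l-K(m(l))\|_1\le\varepsilon$ and $\|\widehat\Theta_l-K(\tau(m(l)))\|_1\le\varepsilon$ for all $l\ge l_0$.*

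The proof is in Appendix C. In words, the network runs Euler's method for $\dot m=F(m)$, from an initial condition set by the input. The error in velocity is at most $\varepsilon$ at every depth beyond $l_0$. If $F$ is Lipschitz, Grönwall's inequality shows that the state stays within $O(\varepsilon)$ of a true trajectory on every time window of fixed length, however deep that window lies. When $N\delta$ is bounded, as on complete graphs, the measure of the set of gauges is bounded below independently of $N$.

## 4 Discussion

We now draw consequences for the behavior of deep networks. The two corollaries are proved in Appendix D.

### 4.1 Oversmoothing

Suppose that $\lambda<1$ and $PX\neq0$. With the identity activation, $\widehat\Theta_l$ converges to the normalization of $PXX^\top P$ in every gauge.

With ReLU and the standard gauge $O_v=I$, the normalized covariance also converges. To see this, take $c_\sigma=2$. Then $2H_l\ge\Sigma_l$ entrywise, with equality on the diagonal. As $U$ is nonnegative, the entries of $M_l$ are nondecreasing. Moreover,
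$$\operatorname{tr}\Sigma_l-\operatorname{tr}\Sigma_{l+1}\ge(1-\lambda^2)\operatorname{tr}\big((I-P)\,2H_l\big)\ge(1-\lambda^2)\operatorname{tr}\big((I-P)\Sigma_{l+1}\big).$$
So $M_l$ has a finite nonzero limit and the nonharmonic part tends to zero.

Other bases for the same sheaf behave differently.

**Corollary 4.1.** *Let $k=6$, let $\Gamma:\mathbb R/2\pi\mathbb Z\to\mathcal S$ be any continuous closed curve, and let $\kappa,\varepsilon\in(0,1)$. For suitable data in Theorem 3.4, each of its gauges has the following property. For every $\kappa$-regular input, $\widehat\Sigma_l$ does not converge, and there are angles $\vartheta_l$ such that, for all large $l$,*
$$|\vartheta_{l+1}-\vartheta_l-h|\le\varepsilon h,\qquad\|\widehat\Theta_l-K(\Gamma(\vartheta_l))\|_1\le\varepsilon .$$

If $\Gamma$ is the boundary of the triangle, the tangent kernel passes near three mutually orthogonal kernels in turn, forever. The targets that kernel gradient descent fits fastest then change with depth, with a period of order $1/\delta$.

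Meanwhile, from the second layer on, at most a fraction $9\lambda^2$ of the variance is nonharmonic, by (7) below. The signal is almost perfectly smooth, yet it never settles. In particular, no isomorphism invariant of a sheaf can decide whether its normalized ReLU covariance converges.

### 4.2 Influence of the Input

With one more harmonic plane, the input can dictate the kernel's entire itinerary.

**Corollary 4.2.** *Let $k=8$ and $\varepsilon\in(0,1)$. For suitable data in Theorem 3.4, each of its gauges admits a continuous path of inputs with the following property. For every sequence $j_1,j_2,\ldots\in\{1,2\}$, there are an input on the path and depths $L_1<L_2<\cdots$, with $\frac1{2h}\le L_{i+1}-L_i\le\frac2h$, such that*
$$\min_{L_i\le l<L_{i+1}}\|\widehat\Theta_l-K(e_{j_i})\|_1\le\varepsilon,\qquad \min_{L_i\le l<L_{i+1}}\|\widehat\Theta_l-K(e_{3-j_i})\|_1\ge2-\varepsilon\qquad\text{for all }i.$$

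Thus one fixed sheaf has exponentially many distinguishable kernel histories up to depth $L$. This is chaos in the deterministic kernel recursion itself.

### 4.3 Relationship to Graph Convolutional Networks

The same phenomena occur with one-dimensional stalks, that is, in GCNs with symmetric signed weights. Take $Q=I-\tilde L_G$, so that $D$ has zero diagonal. For almost every gauge, the nonzero entries of $D$ form a connected graph on $Nk$ nodes. Let $w>0$ be the Perron vector of $|D|$, with eigenvalue $\varrho$.

On each edge $e=ij$ of this graph, choose scalar restriction maps with
$$\mathcal F_{i\trianglelefteq e}^2=\frac{|D_{ij}|\,w_j}{\varrho\,w_i},\qquad \operatorname{sgn}(\mathcal F_{i\trianglelefteq e}\mathcal F_{j\trianglelefteq e})=\operatorname{sgn}D_{ij}.$$
The resulting Laplacian has unit diagonal, and $I-\tilde L_{\mathcal F}=D/\varrho$. This operator has the same normalized kernels as $D$. Hence, if nonnegativity is dropped from the hypotheses of Niu et al. (2023), even the existence of a limit can fail.

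### 4.4 Relationship to the Separated Kernel

Gebhart (2022) takes $c_\sigma=1$ and writes the tangent kernel as
$$\sum_{l=1}^{L+1}\Sigma_l\odot(DD^\top)^{\odot(L+1-l)}\odot\Pi_l,$$
where $\Pi_l$ is a Hadamard product of matrices $\dot H_i$, empty for $l=L+1$. In general this does not solve (2). For the identity activation, for instance, (2) gives $\Theta_l=l\Sigma_l$.

Nonconvergence holds for this formula as well. Each term is positive semidefinite, and the diagonal of $DD^\top$ is at most $\max_v\pi_v+\lambda^2\le2\sqrt\delta$. For regular inputs and small $\delta$, rescaling (3) and (7) to $c_\sigma=1$ gives $\operatorname{tr}\Sigma_l\le2\cdot4^{L+1-l}\operatorname{tr}\Sigma_{L+1}$. The terms with $l\le L$ therefore have total trace $O(\sqrt\delta)\operatorname{tr}\Sigma_{L+1}$. The normalized formula equals $\widehat\Sigma_{L+1}+O(\sqrt\delta)$ in trace norm, so it too follows $F$.

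### 4.5 Limitations

Our constants are not explicit. The guaranteed probabilities may be tiny and the required graphs enormous, so we make no claim that oscillation is common in practice. We also send the width to infinity before the depth.

Some hypothesis on the input is needed. If $D=P$ and $x$ maximizes $\langle Ux,|Ux|\rangle$ on $\mathbb S$, then $U^\top|Ux|$ is parallel to $x$, and the input $X=Ux$ has constant normalized covariance.

We do not know the smallest rank at which a change of gauge can destroy convergence. Nor do we know whether Theorem 3.4 extends to one-step diffusion on slowly mixing graphs.

## References

- D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.
- A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
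- C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. *NeurIPS*, 2022.
- J. Dong, Y. Peng, H. Li, H. Feng, K. Xia. Demystifying oversmoothing in sheaf neural networks: An index-theoretic criterion. arXiv:2608.16180, 2026.
- A. Dönmez, A. Mosig, E. Fritsche, K. Koch. Oversmoothing as representation degeneracy in neural sheaf diffusion. arXiv:2605.11178, 2026.
- S. S. Du, K. Hou, B. Póczos, R. Salakhutdinov, R. Wang, K. Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. *NeurIPS*, 2019.
- B. Epping, A. René, M. Helias, M. T. Schaub. Graph neural networks do not always oversmooth. *NeurIPS*, 2024.
- T. Gebhart. Graph convolutional networks from the perspective of sheaves and the neural tangent kernel. arXiv:2208.09309, 2022.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.
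- J. Hansen, T. Gebhart. Sheaf neural networks. arXiv:2012.06333, 2020.
- W. Huang et al. Towards deepening graph neural networks: A GNTK-based optimization perspective. *ICLR*, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715, 2019.
- A. Joudaki, T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.
- T. N. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- M. Li, M. Nica, D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.
- J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 1954.
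- Z. Niu, M. Anitescu, J. Chen. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. *ICLR*, 2023.
- M. Sabanayagam, P. Esser, D. Ghoshdastidar. Analysis of convolutions, non-linearity and depth in graph neural networks using neural tangent kernel. *TMLR*, 2023.
- S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.
- T. Tao. On the universality of potential well dynamics. *Dynamics of Partial Differential Equations* 14, 2017.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

## A Proof of Proposition 3.2

**The nonharmonic part.** This step applies to every gauge. Assume $\delta\le\min(\kappa,1/3)$, and define $\rho_l\geq0$ by
$$\rho_l^2=\max\left\{\frac{\operatorname{tr}((I-P)\Sigma_l)}{\operatorname{tr}M_l},\ \frac{\operatorname{tr}((I-P)\Theta_l)}{\operatorname{tr}T_l}\right\}.$$
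By (2), $\Sigma_{l+1}=DYD$ with $Y\succeq0$ and $\operatorname{tr}Y=2\operatorname{tr}\Sigma_l$. Since $\Sigma_l\preceq\Theta_l$, also $\Theta_{l+1}=DY'D$ with $Y'\succeq0$ and $\operatorname{tr}Y'\le4\operatorname{tr}\Theta_l$. The matrix $(I-P)D=D-P$ has operator norm $\lambda$, and $\operatorname{tr}M_l$ and $\operatorname{tr}T_l$ are nondecreasing by (3). Thus $\rho_{l+1}^2\le4\lambda^2(1+\rho_l^2)$. Regularity bounds $\rho_1$, and induction gives
$$\rho_1^2\le\frac{\lambda^2\|X\|^2}{\|PX\|^2}\le\frac\lambda\kappa\le1,\qquad\rho_l\le3\lambda\quad(l\ge2). \tag{7}$$
By Cauchy–Schwarz on the off-diagonal blocks, both $\|\widehat\Sigma_l-U\widehat M_lU^\top\|_1$ and $\|\widehat\Theta_l-U\widehat T_lU^\top\|_1$ are $O(\lambda)$ for $l\ge2$.

**An integral representation.** The spherical harmonic expansion of $\psi|_{\mathbb S}$ converges in $C^2$ and contains only odd degrees. The maps $\mathcal A_\psi$ and $\mathcal B_\psi$ depend continuously on $\psi$ in this norm, uniformly over trace-one arguments. After halving $\eta$, we may therefore assume that the expansion is finite.

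By the Funk–Hecke theorem and Rodrigues' formula (Groemer, 1996), the integral operator on $\mathbb S$ with kernel $\langle u,x\rangle|\langle u,x\rangle|$ multiplies harmonics of degree $j$ by a nonzero constant times
$$\int_{-1}^1t|t|\,\frac{d^j}{dt^j}(1-t^2)^{j+(k-3)/2}\,dt .$$
For $j=1$, one integration by parts shows that this is negative. For odd $j\ge3$, three integrations by parts give $\pm4(j-3)!\binom{j+(k-3)/2}{(j-3)/2}\ne0$. So there is an odd polynomial $q$ with $\psi(x)=\frac12\int_{\mathbb S}\langle u,x\rangle|\langle u,x\rangle|\,q(u)\,du$. For $x\ne0$, dominated convergence gives
$$\nabla\psi(x)=\int_{\mathbb S}|\langle u,x\rangle|\,u\,q(u)\,du,\qquad\nabla^2\psi(x)=\int_{\mathbb S}\operatorname{sgn}\langle u,x\rangle\,uu^\top q(u)\,du. \tag{8}$$

**The set of gauges.** We choose $A$ below, and then take $\delta_0$ so small that $\sqrt{A\delta_0}\,\max_{\mathbb S}|q|\le1$. Write $u_{vi}=O_ve_i$ and $S_0(x)=\operatorname{diag}(\operatorname{sgn}Ux)$, and define
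$$g(x)=U^\top|Ux|=\sum_{v,i}\pi_v|\langle u_{vi},x\rangle|\,u_{vi},\qquad Z(x)=U^\top S_0(x)U=\sum_{v,i}\pi_v\operatorname{sgn}\langle u_{vi},x\rangle\,u_{vi}u_{vi}^\top .$$

Draw the $O_v$ independently with density $1+\sqrt s\,q(O_ve_1)$ with respect to Haar measure. Each summand is odd in $u_{vi}$. The terms with $i\ge2$ have mean zero, since negating that column preserves the law. By (8), the means of $g$ and $Z$ are $\sqrt s\,\nabla\psi$ and $\sqrt s\,\nabla^2\psi$.

For $x\in\mathbb S$, node $v$ contributes a vector of norm $\pi_v$ to $g$ and a matrix of norm at most $\pi_v\sqrt k$ to $Z$. The two variances sum to at most $(k+1)\delta$. By Markov's inequality, the set $\Omega$ of gauges with
$$\int_{\mathbb S}\Big(\|g-\sqrt s\,\nabla\psi\|^2+\|Z-\sqrt s\,\nabla^2\psi\|^2\Big)\le2(k+1)\delta \tag{9}$$
has probability at least $1/2$ under this law. The joint density has second moment $(1+s\int q^2)^N$ under Haar measure. By Cauchy–Schwarz, $\Omega$ has measure at least $\frac14\exp(-AN\delta\int q^2)$.

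**One layer.** Fix a gauge in $\Omega$. In this step, implied constants depend only on $k$ and $\kappa$. By homogeneity, assume $\operatorname{tr}M_l=1$. Write $f\sim\mathcal N(0,\Sigma_l)$ as $f=Ux+f^\perp$, where $x=U^\top f\sim\mathcal N(0,M_l)$ and $\mathbb E\|f^\perp\|^2\le\rho_l^2=O(\delta)$.

Since $\frac\kappa4I\preceq M_l\preceq I$, the density of $x$ is at most $(4/\kappa)^{k/2}$ times the standard Gaussian density. Homogeneity and (9) give
$$\mathbb E\|g(x)-\sqrt s\,\nabla\psi(x)\|^2+\mathbb E\|Z(x)-\sqrt s\,\nabla^2\psi(x)\|^2=O(\delta).$$
Also $\|U^\top|f|-g(x)\|\le\|f^\perp\|$. Hence $Y=U^\top|f|$ and $Y'=\sqrt s\,\nabla\psi(x)$ satisfy $\|Y-Y'\|_{L^2}=O(\sqrt\delta)$. For any random matrices of the same shape,
$$\|\mathbb E[YY^\top]-\mathbb E[Y'Y'^\top]\|\le\|Y-Y'\|_{L^2}\big(2\|Y'\|_{L^2}+\|Y-Y'\|_{L^2}\big). \tag{10}$$
By (3), the error in (4) is therefore $s\cdot O(\|\psi\|_{C^2(\mathbb S)}A^{-1/2}+A^{-1})$.

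For (5), we use the following bound for centered jointly Gaussian scalars $y,y'$ with $y$ nondegenerate:
$$\mathbb P(\operatorname{sgn}y\ne\operatorname{sgn}y')\le\|y-y'\|_{L^2}/\|y\|_{L^2}.$$
Indeed, if the ratio on the right is $r<1$, the probability is the angle between $y$ and $y'$ divided by $\pi$, and the angle is at most $\arcsin r$. Row $(v,i)$ of $U$ has squared norm $\pi_v$, and $(Ux)_{vi}$ has variance at least $\kappa\pi_v/4$. So, for $l\ge2$,
$$\mathbb E\|U^\top(S-S_0(x))\|^2\le\frac8{\sqrt\kappa}\sum_{v,i}\sqrt{\pi_v}\,\|f_{vi}^\perp\|_{L^2}\le8\sqrt{k/\kappa}\;\rho_l=O(\delta).$$
It follows that $\mathbb E\|U^\top SU-\sqrt s\,\nabla^2\psi(x)\|^2=O(\delta)$. Now take
$$Y=U^\top S\Theta_l^{1/2}=(U^\top SU)U^\top\Theta_l^{1/2}+U^\top S(I-P)\Theta_l^{1/2},\qquad Y'=\sqrt s\,\nabla^2\psi(x)\,U^\top\Theta_l^{1/2}.$$
We have $\|U^\top\Theta_l^{1/2}\|^2=\operatorname{tr}T_l$ and $\|(I-P)\Theta_l^{1/2}\|^2\le\rho_l^2\operatorname{tr}T_l$, so $\mathbb E\|Y-Y'\|^2=O(\delta)\operatorname{tr}T_l$. By (3) and (10), the error in (5) is $s\operatorname{tr}T_l\cdot O(\|\psi\|_{C^2(\mathbb S)}A^{-1/2}+A^{-1})$. Taking $A$ large proves both estimates. ∎

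## B Proof of Proposition 3.3

Let $\chi$ be a profile with values in $[0,1]$ that vanishes wherever $\min_ir_i/\|x\|$ is sufficiently small. For an odd positive integer $\omega$, put
$$\psi=\sqrt2\,\chi\left(\omega^{-1}\sum_{j=1}^p\sqrt{a_j}\,r_j^2\sin(\omega\theta_j)+\omega^{-4}\sum_{j=0}^p\sqrt{b_j}\,\|\zeta_j\|^{-2}\sin\big(\omega^3\langle\nu_j,\theta\rangle\big)\right).$$
Since $\|\zeta_j\|^2=\sum_i\nu_{ji}^2/r_i^2$, this function is homogeneous of degree two. The cutoff makes it smooth away from the origin. Replacing $x$ by $-x$ adds $\pi$ to every $\theta_i$, and each $\nu_j$ has odd coordinate sum, so $\psi$ is odd.

For fixed $\chi$, uniformly on $\mathbb S$,
$$\nabla\psi=\sqrt2\,\chi\sum_{j=1}^p\sqrt{a_j}\cos(\omega\theta_j)\,J_jx+O(\omega^{-1}),$$
$$\omega^{-2}\nabla^2\psi=-\sqrt2\,\chi\sum_{j=0}^p\sqrt{b_j}\sin\big(\omega^3\langle\nu_j,\theta\rangle\big)\,n_jn_j^\top+O(\omega^{-1}).$$

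Substitute these into $\mathcal A_\psi$ and $\omega^{-4}\mathcal B_\psi$. Each product $2\cos(\omega\theta_i)\cos(\omega\theta_j)$ equals $\mathbf 1_{i=j}$ plus characters of the torus whose frequencies tend to infinity with $\omega$. The same holds for the products of sines, because $\nu_i\ne\pm\nu_j$ when $i\neq j$.

After integration over the radii, these characters are integrated against continuous functions on the torus. Those functions range over a compact family as $M$ ranges over $\mathcal M_\mu$. By the Riemann–Lebesgue lemma, the oscillating contributions tend to zero uniformly.

Thus $\mathcal A_\psi$ and $\omega^{-4}\mathcal B_\psi$ converge uniformly to the expressions (6) with an extra factor $\chi^2$ inside the expectations. Choose $\chi=1$ outside a cone of such small spherical measure that this factor changes (6) by at most $\eta/2$. Then take $\omega$ large and $R=\omega^4$. ∎

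## C Proof of Theorem 3.4

Decreasing $\kappa$ or $\varepsilon$ strengthens the theorem. We may therefore assume that $F_j(m)\ge\kappa$ whenever $m_j\le2\kappa$, and that $\varepsilon<\kappa\le1/k$. Let $\mathcal S_\kappa=\{m\in\mathcal S:\min_jm_j\ge\kappa\}$.

**Profiles approximate continuous functions.** We claim that the functions $m\mapsto\mathbb E_{\iota(m)}[w]$, with $w$ a profile, are dense in $C(\mathcal S_\kappa)$. We claim the same for $m\mapsto\mathbb E_{\iota(m)}[r_j^2w]$, for each $j$.

Under $\mathcal N(0,\iota(m))$, the variables $r_i^2/m_i$ are independent standard exponentials. For $\xi\in\mathbb R^p$ with $\sum_i\xi_i=0$, the complex-valued profile $w=\prod_ir_i^{2\mathrm i\xi_i}$ has
$$\mathbb E_{\iota(m)}[w]=\prod_i\Gamma(1+\mathrm i\xi_i)\,m_i^{\mathrm i\xi_i},\qquad\mathbb E_{\iota(m)}[r_j^2w]=(1+\mathrm i\xi_j)\,m_j\,\mathbb E_{\iota(m)}[w].$$
Here $\Gamma$ is the Gamma function, which has no zeros. The functions $\prod_im_i^{\mathrm i\xi_i}$ span a unital algebra that is closed under conjugation and separates the points of $\mathcal S_\kappa$. Both claims follow from the Stone–Weierstrass theorem on taking real parts.

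**Profiles for the covariance.** Choose profiles $w_j$ with $\sum_j|\mathbb E_{\iota(m)}[r_j^2w_j]-F_j(m)|\le\varepsilon/8$ on $\mathcal S_\kappa$. Define
$$\mathcal W(M)=\sum_j\mathbb E_M[w_jJ_jxx^\top J_j^\top],\qquad \mathcal W_0(M)=\mathcal W(M)-(\operatorname{tr}\mathcal W(M))\,M .$$
These maps are continuous on $\mathcal M_{\kappa/4}$. Since $\sum_jF_j=0$,
$$\|\mathsf m(\mathcal W_0(\iota(m)))-F(m)\|_1\le\varepsilon/4\qquad(m\in\mathcal S_\kappa). \tag{11}$$
For a small $\gamma>0$, put $a_j=1+\gamma w_j>0$. Then $\mathcal A^*=\mathcal J+\gamma\mathcal W$, where $\mathcal J(M)=\sum_jJ_jMJ_j^\top$.

**Profiles for the tangent kernel.** Put $b_0=1$. Let $y_i>0$ be the squared norm of the $i$th block of $n_0$, which depends only on the radii. Set $Y(m)=\mathbb E_{\iota(m)}[yy^\top]$. Averaging over the independent uniform angles gives, for $z\in\mathbb R^p$,
$$\mathcal B^*(\iota(m))\,\iota(z)=\tfrac12\,\iota\Big(\big(Y(m)+\operatorname{diag}(\mathbb E_{\iota(m)}b_1,\dots,\mathbb E_{\iota(m)}b_p)\big)z\Big). \tag{12}$$

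Let $\tau'$ be a continuous map into the interior of $\mathcal S$ that is within $\varepsilon/4$ of $\tau$. The symmetric matrix $Y-\operatorname{diag}\big((Y\tau')_j/\tau'_j\big)$ has positive off-diagonal entries and annihilates the positive vector $\tau'$. Hence $\tau'$ spans its top eigenspace.

By the density claim, we can approximate the functions $-(Y\tau')_j/\tau'_j$ by expectations of profiles. Add a common constant to these profiles to obtain positive $b_1,\dots,b_p$. This does not change the eigenvectors. If the approximation is close enough, the matrix in (12) has a positive Perron vector $\tau''(m)\in\mathcal S$ within $\varepsilon/2$ of $\tau(m)$, for all $m\in\mathcal S_\kappa$.

The map $\mathcal B^*(\iota(m))$ is self-adjoint on symmetric matrices. It sends every nonzero $T\succeq0$ to a positive definite matrix. Indeed, $n_0$ takes every unit value with nonzero blocks, so for $u\ne0$ the product $(n_0^\top Tn_0)\langle n_0,u\rangle^2$ is positive on a nonempty open set.

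We now use the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Chapter 1). If a linear map sends every nonzero element of a proper cone into its interior, then its spectral radius is a simple eigenvalue, and the corresponding eigenvector is, up to scale, its only eigenvector in the cone. So $\iota(\tau''(m))$ spans the top eigenspace of $\mathcal B^*(\iota(m))$.

By compactness, the spectral gap is bounded below on $\mathcal S_\kappa$, and so is $\langle T,\iota(\tau''(m))\rangle$ for trace-one $T\succeq0$. Hence there is $t_1$ such that
$$\left\|\frac{e^{t_1\mathcal B^*(\iota(m))}T}{\operatorname{tr}\big(e^{t_1\mathcal B^*(\iota(m))}T\big)}-\iota(\tau(m))\right\|_1\le\frac{3\varepsilon}4\qquad(m\in\mathcal S_\kappa,\ 0\ne T\succeq0). \tag{13}$$

**Choice of scales.** None of $\mathcal W$, $\mathcal B^*$ and $t_1$ depends on $\gamma$. For each small $\gamma$, apply Proposition 3.3 with $\mu=\kappa/4$ and $\eta=\gamma^2$ to obtain $\psi$ and $R\ge\gamma^{-2}$. Apply Proposition 3.2 to this $\psi$ with $\eta=\gamma^2$, and use its set of gauges. Decrease $\delta_0$ so that $\delta_0\le\gamma$ and $A\delta_0R\le\gamma$. Then $sR\le\gamma$ and $s\le\gamma^3$. Put
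$$c=\gamma A,\qquad h=\gamma s,\qquad l_0=\lceil\gamma^{-1/2}/s\rceil .$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$, uniformly in the graph, gauge, input and layer. We fix a sufficiently small $\gamma$ at the end. In particular, $c\delta_0\le\varepsilon$ and $hl_0=O(\sqrt\gamma)\le\varepsilon$.

**Dynamics of the covariance.** Let $\mathcal E=(1-s)\,\mathrm{id}+s\mathcal J$. This map fixes every $\iota(m)$, multiplies off-diagonal blocks by $1-s$, and multiplies the traceless parts of diagonal blocks by $1-2s$. It is therefore nonexpansive. It preserves positivity, trace and $I$, so it also preserves $\mathcal M_\kappa$.

As long as $\widehat M_l\in\mathcal M_{\kappa/4}$, estimate (4) gives $\operatorname{tr}M_{l+1}\le(1+2s)\operatorname{tr}M_l$ and
$$\widehat M_{l+1}=\mathcal E\widehat M_l+h\,\mathcal W_0(\widehat M_l)+O(h\gamma). \tag{14}$$
Writing $\Xi_l=\widehat M_l-\iota(m(l))$, we obtain
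$$m(l+1)=m(l)+h\,\mathsf m(\mathcal W_0(\widehat M_l))+O(h\gamma),\qquad\|\Xi_{l+1}\|\le(1-s)\|\Xi_l\|+O(h). \tag{15}$$

Regularity gives $\widehat M_1\in\mathcal M_\kappa$ and $m(1)\in\mathcal S_{2\kappa}$. By induction from (14), for $l\le l_0$,
$$\|\widehat M_l-\mathcal E^{l-1}\widehat M_1\|=O(hl_0)=O(\sqrt\gamma).$$
So in this range $\widehat M_l\in\mathcal M_{\kappa/4}$, $m(l)\in\mathcal S_\kappa$ and $\|m(l)-m(1)\|_1=O(\sqrt\gamma)$. This proves assertion 1.

While (15) remains valid, it gives $\|\Xi_l\|\le(1-s)^{l-1}+O(\gamma)$, which is $O(\gamma)$ for $l\ge l_0/2$. Suppose that $l\ge l_0$, that (15) holds at all earlier layers, and that $m(l)\in\mathcal S_\kappa$. Then $\widehat M_l\succeq(\kappa/2-O(\gamma))I$, so (15) holds at layer $l$. By (11) and uniform continuity,
$$\|m(l+1)-m(l)-hF(m(l))\|_1\le(\varepsilon/4+o(1))h\le\varepsilon h .$$
Any coordinate of $m(l)$ that is at most $2\kappa$ increases, since there $F_j\ge\kappa>\varepsilon$. The others change by $O(h)$. Hence $m(l+1)\in\mathcal S_\kappa$, and the induction continues forever. This proves assertion 2. The bound on $\Xi_l$ and the estimate following (7) give the first half of assertion 3.

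**Dynamics of the tangent kernel.** By (3), the ratio $\beta_l=\operatorname{tr}T_l/\operatorname{tr}M_l$ satisfies $\beta_1=1$ and $\beta_{l+1}\ge1+\beta_l/(1+2s)$. So $\beta_l\ge e^{-2}/s$ for $l\ge1/s$, and for such $l$ we have $\|M_{l+1}\|=O(s)\operatorname{tr}T_l$.

Put $s'=sR\le\gamma$. Since $s\le\gamma^2s'$, estimate (5) and Proposition 3.3 give
$$T_{i+1}=T_i+s'\mathcal B^*(\widehat M_i)T_i+O(s'\gamma^2)\operatorname{tr}T_i\qquad(i\ge l_0/2).$$
Fix $l\ge l_0$, and let $l_1=\lceil t_1/s'\rceil=O(\gamma^2/s)$, which is at most $l_0/2$. For $l-l_1\le i\le l$, (15) gives $\widehat M_i=\iota(m(l))+O(\gamma)$. On this window, therefore,
$$T_{i+1}=\big(\mathrm{id}+s'\mathcal B^*(\iota(m(l)))\big)T_i+o(s')\|T_i\| .$$
The discrete Grönwall inequality yields
$$T_l=e^{t_1\mathcal B^*(\iota(m(l)))}\,T_{l-l_1}+o(1)\operatorname{tr}T_{l-l_1}.$$
The main term has trace at least $\operatorname{tr}T_{l-l_1}$, because $\mathcal B^*$ preserves positivity. By (13), $\|\widehat T_l-\iota(\tau(m(l)))\|_1\le3\varepsilon/4+o(1)$. The estimate following (7) completes assertion 3. ∎

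## D Proofs of Corollaries 4.1 and 4.2

In both proofs we first fix $F$, $\tau$ and $\kappa$, and then apply Theorem 3.4 with a sufficiently small accuracy $\varepsilon'\le\varepsilon$. Recall that $h\le\varepsilon'$.

**Corollary 4.1.** Choose a closed disc, with center $m^*$ and radius $3\varrho_0$, in the interior of the triangle $\mathcal S$ and disjoint from $\mathcal S_\kappa$. In polar coordinates $(\varrho,\vartheta)$ about $m^*$, define $F$ by
$$\dot\varrho=\varrho(\varrho_0-\varrho),\qquad\dot\vartheta=\phi(\varrho),$$
where $\phi$ is continuous, equal to $1$ on $[0,2\varrho_0]$, and zero beyond $3\varrho_0$. On the boundary of $\mathcal S$ we have $F=(\varrho-\varrho_0)(m^*-m)$, so $F$ is inward. Put $\tau=\Gamma(\vartheta)$ for $\varrho\ge\varrho_0/2$, and extend it continuously using the convexity of $\mathcal S$.

A regular input has $m(1)\in\mathcal S_{2\kappa}$, so $m(l_0)$ lies outside the disc. While $\varrho\ge\varrho_0/2$, one layer changes $\varrho$ by $h(\varrho(\varrho_0-\varrho)+O(\varepsilon'))$ and $\vartheta$ by $h(\phi(\varrho)+O(\varepsilon'))$. The state therefore enters the annulus $\varrho_0/2\le\varrho\le2\varrho_0$ and never leaves it. From then on its angle advances by $h(1+O(\varepsilon'))$ per layer. Assertion 3 gives the claim about $\widehat\Theta_l$. For $\varepsilon'\ll\varrho_0$, it also shows that $\widehat\Sigma_l$ does not converge. ∎

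**Corollary 4.2.** We use the standard horseshoe argument for the Hénon map
$$\Phi(y,z)=(4y^2-10-z,\ y/10).$$
This map is a linear map of positive determinant followed by a nonlinear shear, so it is smoothly isotopic to the identity. It is thus the return map to $t=0$ of a smooth field on $\mathbb R^2\times\mathbb R/\mathbb Z$ with $\dot t=1$, whose planar part vanishes outside $\frac12\le t\le\frac34$.

Take a closed disc $B$ so large that all one-period trajectories from $[-3,3]\times[-1,1]\times\{0\}$ lie in the interior of $B\times\mathbb R/\mathbb Z$. Embed this solid torus smoothly in the interior of the tetrahedron $\mathcal S$, and extend the field to an inward field $F$.

Let $\phi_1$ be a continuous function from the torus to $[0,1]$ that equals $1$ on $\{y\ge\frac12,\ \frac18\le t\le\frac38\}$ and vanishes outside $\{y>0,\ 0<t<\frac12\}$. Let $\phi_2$ be its reflection under $y\mapsto-y$. Put $\tau=\phi_1e_1+\phi_2e_2+(1-\phi_1-\phi_2)e_3$ on the torus, and extend it to a continuous map $\mathcal S\to\mathcal S$.

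The path of inputs is $X=U\iota(m)^{1/2}$, where $m$ runs over the segment $\{(y,0,-\frac18):|y|\le3\}$. These inputs are $\kappa$-regular for a small fixed $\kappa$, and they have $m(1)=m$.

Interpolate the states $m(l)$, $l\ge l_0$, linearly with time step $h$. The resulting curve depends continuously on the input. Inside the torus it solves $\dot m=F(m)+O(\varepsilon')$, so $t$ increases at rate $1+O(\varepsilon')$. Its $i$th crossing $(y_i,z_i)$ of $t=0$ is therefore defined and continuous in the input, provided the earlier crossings lie in $[-2,2]\times[-1,1]$. By assertion 1 and Grönwall's inequality, $(y_1,z_1)$ is within $\frac14$ of $(y,0)$, and $(y_{i+1},z_{i+1})$ is within $\frac14$ of $\Phi(y_i,z_i)$.

Put $I_1=[1,2]$ and $I_2=[-2,-1]$. We construct nested closed parameter intervals such that, on the $i$th one, $|z_i|\le1$ and $y_i$ has range $I_{j_i}$. The first exists because the range of $y_1$ contains $[-2,2]$. On the $i$th interval we have $|z_{i+1}|\le\frac15+\frac14<1$. Also $y_{i+1}<-2$ where $|y_i|=1$, and $y_{i+1}>2$ where $|y_i|=2$. The intermediate value theorem gives the next interval.

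Choose an input in the intersection of these intervals, and let $L_i$ be the first layer at or after the $i$th crossing. Each lap takes $(1+O(\varepsilon'))/h$ layers. During the part $0\le t\le\frac12$ of lap $i$, the coordinate $y$ stays within $\frac14$ of $y_i\in I_{j_i}$. So $\tau(m(l))=e_{j_i}$ at some layer of the lap, while coordinate $3-j_i$ of $\tau(m(l))$ vanishes throughout it. Assertion 3 gives both inequalities. ∎
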